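# Perfect sampling from linear extensions with nearly optimal randomness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many fair random bits are needed to draw a linear extension of an arbitrary partial order on $n$ elements exactly uniformly. If there are $2^H$ extensions, every such sampler reads at least $H$ bits. We give one that runs in expected polynomial time, of large degree, and reads $H+O((H+n)/\sqrt{\ln\ln n})$ bits on average. This is optimal to first order whenever $H$ is at least a constant multiple of $n$. A second perfect sampler, based on a spectral gap bound of Wang, reads $O(H+n)=O(n\ln n)$ bits on average and has expected running time $O(n^2(H+n))=O(n^3\ln n)$. Huber's samplers, which have the same worst-case order of running time, use order $n^3\ln n$ bits or more.

*Keywords:* Perfect simulation; Linear extensions; Random bits; Pseudorandomness

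## 1. The problem

Let $P=(\preccurlyeq,[n])$ be a partial order on $[n]=\{1,\dots,n\}$. A *linear extension* lists the elements as $\sigma(1),\dots,\sigma(n)$ so that $u$ comes before $v$ whenever $u\prec v$. Write $\Omega$ for the set of linear extensions, $\pi$ for the uniform distribution on $\Omega$, and
$$N=|\Omega|,\qquad H=\lg N,$$
where $\lg=\log_2$. We want to draw exactly from $\pi$ using few fair bits. A run that stops after $j$ bits gives its output probability at least $2^{-j}$, so every terminating run of a perfect sampler has $j\geqslant H$.

Knuth and Yao [19] showed that $H+2$ bits suffice on average when running time is ignored. Efficient samplers that meet the entropy to first order are known for objects that are easy to count; see Bodini and Durand [2] for a recent example. Computing $N$, however, is $\sharp P$ complete [3], and the known polynomial time samplers for general orders rest on random walks.

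Karzanov and Khachiyan [18] proved that the adjacent transposition chain mixes rapidly. Bubley and Dyer [4] and Wilson [26] obtained $O(n^3\ln n)$ mixing bounds. Huber [11] used a bounding chain to sample perfectly in expected time $O(n^3\ln n)$, with order $n^3\ln^2n$ bits. He later reduced this to $1.83n^3\ln n$ bits [14].

Recently Wang [25] proved that the random-to-random chain mixes in $O(n\ln n)$ steps, which gives approximate samples in time $O(n^2\ln n)$. His spectral gap bound can be inserted into the general reduction of Göbel, Liu, Manurangsi and Pappik [6]. The result is a perfect sampler with expected time $O(n^3\ln n)$ that uses $O(n^2\ln^2n)$ bits. This is the best previous bit count we know how to obtain, and it is still the square of the worst-case entropy.

Our main result, Theorem 14, is a perfect sampler for every partial order that runs in expected polynomial time and uses on average
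$$H+O\!\left(\frac{H+n}{\sqrt{\lg\lg n}}\right)\tag{1}$$
bits. If the longest chain has $h$ elements, then $P$ splits into $h$ levels that can be permuted freely, so $H\geqslant n-h$. Thus (1) is $(1+o(1))H$ whenever the longest chain omits a fixed fraction of the elements.

The polynomial in that result has large degree. Our second result, Theorem 6, keeps the expected time at $O(n^2(H+n))=O(n^3\ln n)$ and uses $O(H+n)=O(n\ln n)$ bits on average. The improvement over [11,14] is in randomness; we do not lower the worst-case order of the running time.

The order is given as a table. We use a random access machine on which operations on $O(\lg n)$-bit words take unit time, while longer numbers and addresses cost time polynomial in their length. Fair bits are the only source of randomness. We assume that $N\geqslant2$ and that $n$ exceeds a suitable absolute constant, since otherwise $\Omega$ can be listed.

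## 2. The basic tools

For $S\subseteq[n]$, let $N(S)$ be the number of linear extensions of the order induced on $S$. Each of these extends to $P$, so $N(S)\leqslant N$. An *ideal* is a downward closed set.

We use the two polytopes of Stanley [24]. The *order polytope* $\mathcal O(S)$ consists of the order-preserving maps $S\to[0,1]$. The *chain polytope* consists of the nonnegative vectors on $S$ whose sum over every chain is at most 1. Both have volume $N(S)/|S|!$.

We first need a rough value for $H$. Repeatedly remove a longest chain from $P$, and let $c_1\geqslant c_2\geqslant\cdots$ be the sizes of these *greedy chains*. This takes $O(n^3)$ time. Put
$$\Lambda=\sum_i c_i\lg(n/c_i).$$
The next estimate is a version of the greedy bound used by Cardinal et al. [5], who built on Kahn and Kim [17].

**Lemma 1.** *For $0<\varepsilon<1$, we have $(1-\varepsilon)\Lambda-n\lg(e/\varepsilon)\leqslant H\leqslant\Lambda$.*

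**Proof.** An extension interleaves the greedy chains, so $N\leqslant n!/\prod_i c_i!\leqslant 2^\Lambda$.

Let $c(v)$ be the size of the greedy chain containing $v$. The elements with $c(v)\leqslant j$ contain no chain longer than $j$. Hence the $j$th smallest value of $c$ on any chain $D$ is at least $j$, and
$$\sum_{v\in D}c(v)^{\varepsilon-1}\leqslant\sum_{j=1}^n j^{\varepsilon-1}\leqslant n^\varepsilon/\varepsilon .$$
The chain polytope therefore contains the box with sides $y_v=\varepsilon n^{-\varepsilon}c(v)^{\varepsilon-1}$. Using $n!\geqslant(n/e)^n$ gives
$$N\geqslant n!\prod_v y_v\geqslant\prod_v\frac{\varepsilon}{e}\left(\frac n{c(v)}\right)^{1-\varepsilon}.\qquad\square$$

Taking $\varepsilon=1/2$ gives $\Lambda\leqslant 2H+5n$. The computable integer $L=n+\sum_i c_i\lceil\lg(n/c_i)\rceil$ thus satisfies
$$H+n\leqslant\Lambda+n\leqslant L\leqslant 2H+7n.\tag{2}$$

To draw from an explicit distribution on $M$ outcomes, we use the interval method [8]. Divide $[0,1)$ into intervals of the required lengths. Read the binary digits of a uniform number until they determine which interval contains it.

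**Lemma 2.** *The interval method reads at most $\lg M+3$ bits on average.*

**Proof.** It is unfinished after $j$ bits only if the current dyadic interval contains a division point. This has probability at most $\min\{1,M2^{-j}\}$. Sum over $j\geqslant0$. □

The expected time is polynomial provided the interval containing a given rational can be found in polynomial time. In particular, a coin of known rational bias costs $O(1)$ bits on average.

Next we need expanders. For even $r$, a fixed power of the Margulis graph is a regular graph on $\{0,1\}^r$ whose degree is a constant power of two. Its walk matrix is symmetric, its nontrivial eigenvalues have absolute value at most $\lambda=1/80$, and neighbors are computed in $O(r)$ time [10]. When $r$ is odd we add an unused bit. An *expander walk* $w_1,\dots,w_t$ starts at a uniform vertex and is specified by $r+O(t)$ fair bits. The following amplification is standard [1,15].

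**Lemma 3.** *Suppose $f(w)$ lies in an interval $I$ for at least $19/20$ of all $w\in\{0,1\}^r$. For odd $t$, the median of $f(w_1),\dots,f(w_t)$ along an expander walk lies in $I$ with probability at least $1-2^{-t}$.*

**Proof.** Restricted to a set of density $\beta$, every positive power of the walk matrix has norm at most $\beta+\lambda$. So the walk lies in that set at $j$ prescribed times with probability at most $(\beta+\lambda)^j$. Here $\beta+\lambda\leqslant1/16$, and a union bound gives failure probability at most $2^t16^{-t/2}$. □

## 3. The expander-driven chain

Let $\tau_i$ exchange the elements in positions $i$ and $i+1$ if they are incomparable, and do nothing otherwise. Let $U_j$ apply $\tau_{j-1},\dots,\tau_1$ in that order, with $U_1$ the identity. Each $U_j$ is a permutation of $\Omega$ that can be applied in $O(n)$ time.

Say that a family of permutations of $\Omega$ has *gap* $\gamma$ if the average of their matrices has Euclidean operator norm at most $1-\gamma$ on the vectors that sum to zero.

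**Theorem 4** (Wang [25, Corollary 1.4]). *Let $K$ be the average of the matrices of $U_1,\dots,U_n$. If $N\geqslant 2$, then $KK^*$ has spectral gap at least $(n+1)/n^2$.*

So the family $(U_j)$ has gap $1/(2n)$. Pad it with identities until its size is a power of two less than $2n$. The padded family has gap $1/(4n)$.

Successive moves need not be chosen independently. The next lemma is the zig-zag estimate of Reingold, Vadhan and Wigderson [21], proved with the decomposition of Rozenman and Vadhan [22].

**Lemma 5.** *Let $(g_w)_{w\in\{0,1\}^r}$ have gap $\gamma$. The family of products $g_{w_t}\cdots g_{w_1}$, indexed by expander walks, has gap $1-(1-\gamma/4)^{\lfloor t/2\rfloor}$.*

**Proof.** Work with functions on $\Omega\times\{0,1\}^r$ that sum to zero over $\Omega$ for each $w$. Let $\Gamma$ be the orthogonal operator that applies $g_w$ in the $w$th copy of $\Omega$. Let $X$ be the expander walk operator on the second coordinate, and let $J$ average over that coordinate. Finally, let $\iota$ isometrically embed the zero-sum vectors on $\Omega$ as functions that do not depend on $w$. The average of the products is then $\iota^*(X\Gamma)^t\iota$.

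Write $X=(J+Y)/2$, where $Y=2X-J$ has norm at most 1. By assumption $\|J\Gamma J\|\leqslant1-\gamma$. Expanding into four terms gives
$$\|X\Gamma X\|\leqslant\tfrac14(1-\gamma)+\tfrac34=1-\gamma/4 .$$
The same bound holds for $\|(X\Gamma)^2\|$, and the claim follows. □

Apply Lemma 5 to the padded family with $t=32n$. This gives a family $(g_w)$ with gap $1/2$, indexed by $r=O(n)$ bits, whose members can be applied in $O(n^2)$ time.

Now fix $\sigma_0\in\Omega$ and let $\mu_t$ be the law of $g_{w_t}\cdots g_{w_1}\sigma_0$ for an expander walk on $\{0,1\}^r$. A second application of Lemma 5 gives
$$|\mu_t(\sigma)-1/N|\leqslant(7/8)^{\lfloor t/2\rfloor}\quad\text{for all }\sigma\in\Omega.\tag{3}$$

The current extension and the current expander vertex together form a Markov chain on $N2^r=2^{O(L)}$ states. Hence $\Omega$ and $\mu_t$ can be tabulated in time $2^{\kappa L}\operatorname{poly}(t)$, for an integer constant $\kappa$ that does not depend on $t$. Set $\delta=2^{-(\kappa+1)L}$, and take $t=O(L)$ large enough that the right side of (3) is at most $\delta2^{-L}$. We remove the remaining error by the rare exhaustive computation of [6].

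**Expander-driven sampler**

> **Choose** $c\in\{0,1\}$ with $\mathbf P(c=1)=\delta$
> **If** $c=0$
> &emsp;**Choose** an expander walk $w_1,\dots,w_t$
> &emsp;**Output** $g_{w_t}\cdots g_{w_1}\sigma_0$
> **Else**
> &emsp;**Compute** $\Omega$ and $\mu_t$
> &emsp;**Output** a draw from $[\pi-(1-\delta)\mu_t]/\delta$

**Theorem 6.** *For every partial order, the expander-driven sampler has output distribution exactly $\pi$. Its expected running time is $O(n^2(H+n))$, and it reads $O(H+n)$ bits on average.*

**Proof.** By (2) and (3), $\mu_t\leqslant(1+\delta)\pi$. So $[\pi-(1-\delta)\mu_t]/\delta$ is a probability distribution, and the mixture of the two branches is $\pi$.

The first branch takes $O(n^2t)=O(n^2L)$ time and $r+O(t)=O(L)$ bits. The second adds $2^{-L}\operatorname{poly}(L)=O(1)$ to the expected time. When taken, it reads at most $H+3$ bits on average. Computing $L$ takes $O(n^3)$ time, and (2) finishes the proof. □

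## 4. The partition chain

To bring the coefficient of $H$ down to 1, we will build the extension from right to left using estimated probabilities. The estimates must then use only $o(L)$ bits, which is in general too few to generate even one nearly uniform extension.

For $v\in S\subseteq[n]$, let $p_S(v)$ be the probability that $v$ is last in a uniform extension of $S$. This is zero unless $v$ is maximal in $S$, in which case
$$p_S(v)=N(S\setminus\{v\})/N(S)\geqslant1/n.\tag{4}$$

We use the following generator; see also [9].

**Theorem 7** (Nisan and Zuckerman [20]). *For every constant $c$ there is a polynomial time map from $O(s)$ bits to $s^c$ bits with the following property. For any read-once branching program of width at most $2^s$ that reads its input in order, replacing uniform input by the image of a uniform seed changes the acceptance probability by at most $1/100$.*

**Lemma 8.** *Let $\sqrt n\leqslant s\leqslant\operatorname{poly}(n)$. Consider an experiment with at most $2^s$ possible states that starts in a fixed state, makes $\operatorname{poly}(n)$ moves, and outputs one bit. Suppose each move, including the output, is computed in polynomial time from the current state and $O(\lg n)$ fresh bits. For every constant $c$, the mean output can be estimated within $n^{-c}$ in polynomial time, using $O(s)$ bits, with failure probability at most $1/50$.*

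**Proof.** Average polynomially many repetitions, enough for Chebyshev's inequality to give failure probability at most $1/100$ with independent bits. A branching program can test whether this average is accurate while storing only the current state, the bits of the current move, and a counter. Its width is $2^s\operatorname{poly}(n)=2^{O(s)}$, and its length is $\operatorname{poly}(n)=\operatorname{poly}(s)$. Apply Theorem 7. □

A chain on $\Omega$ has too many states for this lemma to help. We therefore record only which block of consecutive positions contains each element. Put $b=\lceil\lg^2n\rceil$ and $m=\lceil n/b\rceil$.

**Lemma 9.** *There is a computable integer $s=\Theta(L\lg\lg n/\lg n)$ such that $m!\leqslant2^s$ and every $S\subseteq[n]$ has at most $2^s$ order-preserving maps into $\{1,\dots,b\}$. In particular, $P$ has at most $2^s$ ideals.*

**Proof.** First, $\lg m!\leqslant m\lg n=O(n/\lg n)$.

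An element of a greedy chain of size at most $\sqrt n$ contributes at least $\frac12\lg n$ to $\Lambda$. So there are at most $2L/\lg n$ such elements, each with $b$ possible images. There are at most $\sqrt n$ other greedy chains. On each, an order-preserving map is determined by the sizes of its $b$ fibers. The logarithm of the number of maps is thus at most
$$\frac{2L\lg b}{\lg n}+\sqrt n\,b\lg(n+1)=O\!\left(\frac{L\lg\lg n}{\lg n}\right).\qquad\square$$

Fix this $s$ from now on. Note that $s\geqslant\sqrt n$.

**Theorem 10.** *For every constant $c$ there is a polynomial time algorithm that, given $v\in S\subseteq[n]$, uses $O(s)$ bits and estimates $p_S(v)$ within $n^{-c}$ with probability at least $19/20$.*

**Proof.** Let $n'$ be the power of two in $[2n,4n)$. On the extensions of any set $S$, use the following form of the Karzanov/Khachiyan chain: choose $i$ uniformly from $[n']$, and apply $\tau_i$ if $i<|S|$. This chain is symmetric, holds with probability at least $1/2$, and has spectral gap $n^{-O(1)}$ [18,26]. So after polynomially many steps it is within $2^{-n}$ of uniform in total variation.

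*Small sets.* If $|S|\leqslant m$, the chain has at most $2^s$ states. For any constant $c'$, Lemma 8 estimates within $n^{-c'}$ the probability that a given element is last. The same holds for the probability that it is first.

*The partition chain.* For general $S$, cut an extension after positions $m,2m,\dots$ and forget the order inside each piece. This gives an ordered partition $(S_1,S_2,\dots)$ into at most $b$ blocks. By Lemma 9, at most $2^s$ partitions occur. Given its partition, a uniform extension consists of independent uniform extensions of the blocks.

A step of the *partition chain* draws a uniform extension with the current partition, makes one Karzanov/Khachiyan step, and records the new partition. This chain is reversible for the law of the partition of a uniform extension, and it holds with probability at least $1/2$. A function of the partition has the same variance and Dirichlet form in the two chains. Hence the partition chain also has spectral gap $n^{-O(1)}$. Its stationary probabilities are at least $1/n!$, so it is within $2^{-n}$ of stationarity after some $T=\operatorname{poly}(n)$ steps.

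A step can be taken without drawing the whole extension:

> **Choose** $i$ uniformly from $[n']$
> **If** $i=jm<|S|$ for an integer $j$
> &emsp;**Choose** $x$ as the last element of a uniform extension of $S_j$
> &emsp;**Choose** $y$ independently as the first element of a uniform extension of $S_{j+1}$
> &emsp;**If** $x$ and $y$ are incomparable, exchange them between $S_j$ and $S_{j+1}$

After $T$ steps, draw the last element of a uniform extension of the last block. It equals $v$ with probability within $2^{-n}$ of $p_S(v)$.

*One seed for all blocks.* Over all partitions, this experiment refers to at most $2nb2^s$ first-element or last-element probabilities of small sets. Amplify their estimator by Lemma 3 with $t=s+O(\lg n)$, and use one seed of $O(s)$ bits for all of them. (Reusing a seed across many subroutine calls is familiar from Saks and Zhou [23].) With probability at least $99/100$, all these estimates are accurate within $n^{-c'}$. An estimate is computed only when it is needed.

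To draw a last element, clip the estimates for the maximal elements of the block to $[1/n,1]$ and normalize. Then round to a distribution on those elements with probabilities that are multiples of $2^{-O(\lg n)}$. Treat first elements in the same way, using minimal elements. The simulated chain stays among the partitions of extensions. For an accurate seed each draw has total variation error $O(n^{1-c'})$. Choose $c'$ so that the total error from the at most $2T+1$ draws, together with the mixing error, is at most $n^{-c}/2$.

With the first seed fixed, the simulated experiment satisfies the hypotheses of Lemma 8. An independent second seed of $O(s)$ bits estimates its mean within $n^{-c}/2$. The total failure probability is at most $1/100+1/50<1/20$. □

## 5. The deterministic bound

A randomized estimate of $N$ is occasionally very wrong, and a perfect sampler must compensate for those occasions. To limit their effect we need a bound that never fails. Lemma 1 is too coarse, because its error can be of order $L$. Throughout this section, let $\varepsilon=(\lg\lg n)^{-1/2}$.

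**Lemma 11.** *In deterministic polynomial time one can compute a rational $V$ and an integer $B=O(\varepsilon L)$ such that $2^{-B}V\leqslant N\leqslant V$.*

**Proof.** We fix a few coordinates of the order polytope, chosen so that the volume of every resulting section can be computed exactly.

*The fixed coordinates.* Let $a=\lceil\sqrt{\lg n}\rceil$. Call a greedy chain *long* if it has at least $n/a$ elements. There are at most $a$ long chains. Let $F$ consist of all elements outside the long chains, together with elements number $1,a+1,2a+1,\dots$ of each long chain. Then
$$1\leqslant k:=|F|\leqslant\Lambda/\lg a+n/a+a=O(\varepsilon^2L).\tag{5}$$
The elements outside $F$ form runs of fewer than $a$ consecutive elements in the long chains.

Put $d=n-k$. For $x\in\mathcal O(F)$, let $G(x)$ be the $d$-dimensional volume of the section of $\mathcal O([n])$ on which the coordinates in $F$ equal $x$. Let $G_*=G(x_*)$ be its maximum. We claim that
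$$\left(\frac k{en}\right)^kG_*\frac{N(F)}{k!}\leqslant\frac N{n!}\leqslant G_*\frac{N(F)}{k!},\tag{6}$$
and that a rational $\widehat G\in[G_*,2G_*]$ can be found in polynomial time. If $d=0$, both claims hold with $G_*=\widehat G=1$, so suppose $d>0$.

Since $N/n!=\int_{\mathcal O(F)}G$, the upper bound in (6) is immediate. By the Brunn–Minkowski inequality, $G^{1/d}$ is concave on $\mathcal O(F)$. Hence on the set $(d/n)x_*+(k/n)\mathcal O(F)$ we have
$$G\geqslant(d/n)^dG_*\geqslant e^{-k}G_*.$$
This set has volume $(k/n)^kN(F)/k!$, which gives the lower bound.

*Evaluating $G$.* Let $x$ be rational, and let $0=t_0<\dots<t_r=1$ be the distinct values among $0$, $1$ and the coordinates of $x$. Call an ideal $J$ of the order on $[n]\setminus F$ *admissible at $t_j$* if both of the following hold:

- it contains every element lying below some $v\in F$ with $x_v\leqslant t_j$;
- it omits every element lying above some $v\in F$ with $x_v\geqslant t_j$.

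Classify the points of the section by which free coordinates lie below each $t_j$. This gives
$$G(x)=\sum\prod_{j=1}^r N(D_j)\frac{(t_j-t_{j-1})^{|D_j|}}{|D_j|!},\qquad D_j=J_j\setminus J_{j-1},\tag{7}$$
where the sum runs over $\emptyset=J_0\subseteq\dots\subseteq J_r=[n]\setminus F$ with each $J_j$ admissible at $t_j$.

Admissibility leaves at most one run undecided in each long chain. So at most $a^a$ ideals are admissible at any $t_j$.

Each $D_j$ also meets at most one run in each long chain. Indeed, suppose $u\prec v\prec u'$ with $v\in F$. Either $x_v\leqslant t_{j-1}$, and then $u\in J_{j-1}$, or $x_v\geqslant t_j$, and then $u'\notin J_j$. It follows that $D_j$ has at most $a^a$ ideals, and $N(D_j)$ is found by the recursion that deletes a maximal element. Since $a^a=n^{o(1)}$, dynamic programming over $j$ evaluates (7) in polynomial time.

*Maximizing $G$.* Consider the convex body
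$$\{(x,y):x\in\mathcal O(F),\ 0\leqslant y\leqslant G(x)^{1/d}\}\subseteq[0,1]^{k+1}.$$
By (7), membership of a rational point is decidable in polynomial time.

The body contains a known cube of side $1/n$. To see this, fix $\sigma_0\in\Omega$ and assign the interval $[(j-1)/n,j/n]$ to $\sigma_0(j)$. The product of these intervals lies in $\mathcal O([n])$. So $G^{1/d}\geqslant1/n$ on the product of the intervals belonging to $F$.

For a convex body with a membership oracle and known inner and outer balls, the maximum of a linear function can be approximated to $\ell$ binary places in time polynomial in $\ell$ and the input size [7, Section 4.3]. Maximizing $y$ and raising the result to the power $d$ gives $\widehat G$.

*The bound.* Let $\Lambda_F$ be the quantity $\Lambda$ for the order on $F$, and set
$$V=\frac{n!}{k!}\,\widehat G\,2^{\Lambda_F}.$$
This number is rational. By (6) and Lemma 1 applied to $F$,
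$$0\leqslant\lg(V/N)\leqslant1+k\lg(en/k)+\varepsilon\Lambda_F+k\lg(e/\varepsilon).$$
Here $k\lg(en/k)=O(\sqrt{kn})$ and $\Lambda_F\leqslant2\lg N(F)+5k=O(L)$. By (5) and $n\leqslant L$, every term is $O(\varepsilon L)$. □

**Remark 12.** Some guarantee of this kind is unavoidable. A run of a perfect sampler that stops after $j$ bits proves that $H\leqslant j$. So any sampler achieving (1) produces an upper bound on $H$ that is never wrong and is on average within $o(H+n)$ of the truth.

## 6. Rejection with a rare correction

Jerrum, Valiant and Vazirani [16] turned deterministic approximate counting into perfect sampling by a rejection step. Our estimates are randomized, so that step leaves each extension with a small deficit of probability.

As in Section 3, we fill the deficit in a rarely used branch. That branch cannot afford to enumerate all the seeds, since there are more of them than the reciprocal of its probability. Instead it simulates a coin whose bias is proportional to the deficit, and scales up the bias.

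The scaling uses a variant of Huber's linear Bernoulli factories [12,13]. We give the proof because we must also count the auxiliary bits.

**Lemma 13.** *Let $C\geqslant1$ be rational. Suppose we can flip a coin of unknown bias $p$, where $Cp\leqslant1/10$. Then we can flip a coin of bias $Cp$ using on average $O(C)$ flips, $O(C)$ further fair bits, and time $C$ times a polynomial in the length of $C$.*

**Proof.** For rational $C'$, a coin of bias $C'p/(1+C'p)$ is obtained by repeating the following round. With probability $1/(1+C')$ return tails. Otherwise flip the given coin, and return heads if it shows heads. On average this takes at most $1+C'$ rounds.

Start with $i=1$ and $C'=C$, and perform stages $j=0,1,2,\dots$ as follows.

1. While $0<i<4^j$, flip the coin of bias $C'p/(1+C'p)$. Decrease $i$ by one on heads and increase it by one on tails.
2. If $i=0$, output 1.
3. With probability $(1+2^{-j})^{-4^j}$, multiply $C'$ by $1+2^{-j}$ and go to the next stage. Otherwise output 0.

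Since $\prod_{j\geqslant0}(1+2^{-j})<5$, we always have $x:=C'p\leqslant1/2$. The identity
$$\frac{x}{1+x}x^{i-1}+\frac1{1+x}x^{i+1}=x^i$$
and the probability in step 3 show that $x^i$, replaced by the output on termination, is a bounded martingale. It starts at $Cp$.

The walk has upward drift at least $1/3$, so stage $j$ takes at most $3\cdot4^j$ steps on average. The procedure continues past stage $j$ with probability at most $2^{-2^j}$. So it terminates almost surely, and its output has mean $Cp$.

The rationals in stage $j$ have length polynomial in $4^j$ and the length of $C$. Summing the costs over $j$ gives the stated bounds. □

We now construct two independent random objects. Both depend on an odd integer $t=O(L)$ that is chosen below. We use Theorem 10 with accuracy $n^{-5}$ and clip the estimates for maximal elements to $[1/n,1]$. By (4), an accurate estimate has relative error at most $n^{-4}$.

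*The proposal $q_z$.* Amplify the estimator by Lemma 3 to failure probability $2^{-t}$. Use one seed $z$, of $O(s+t)$ bits, for all queries. For an ideal $I$, normalize the estimates for its maximal elements to get a distribution $\widehat p_{z,I}$. Then
$$q_z(\sigma)=\prod_{j=1}^n\widehat p_{z,\{\sigma(1),\dots,\sigma(j)\}}(\sigma(j))$$
is a probability distribution on $\Omega$ for every $z$.

Subdivide $[0,1)$ according to $\sigma(n)$, then $\sigma(n-1)$, and so on. The interval method then draws from $q_z$ in expected polynomial time with at most $H+3$ bits on average.

For fixed $\sigma$, at most $n^2$ estimates enter $q_z(\sigma)$. When all are accurate, each factor is at least $1-2n^{-4}$ times its true value. Therefore
$$\mathbf P\bigl(Nq_z(\sigma)<1-n^{-2}\bigr)\leqslant n^22^{-t}.\tag{8}$$

*The threshold $\theta$.* For a fixed $\sigma_0\in\Omega$, the number $1/N$ is the product of the $n$ probabilities $p_{\{\sigma_0(1),\dots,\sigma_0(j)\}}(\sigma_0(j))$. Estimate them all from one seed $w$ of $O(s)$ bits, amplified so that each estimate fails with probability at most $1/(20n)$.

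Multiply the product of the estimates by $1-2n^{-2}$. Cap the result at $2^B/V$, which is at least $1/N$ by Lemma 11, and round down to a multiple of $2^{-n^2}$. Call this number $f(w)$. Whenever all the estimates are accurate, $1-3n^{-2}\leqslant Nf(w)\leqslant1-n^{-2}$.

Let $\theta$ be the median of $f$ along an expander walk of length $t$. It uses $O(s+t)$ bits, and
$$0\leqslant N\theta\leqslant2^B\ \text{ always},\qquad
\mathbf P\bigl(1-3n^{-2}\leqslant N\theta\leqslant1-n^{-2}\bigr)\geqslant1-2^{-t}.\tag{9}$$

*The tables.* By Lemma 9, the numbers $N(I)$ for all ideals $I$ can be computed in time $2^{O(s)}\operatorname{poly}(n)$. They give $N$ and allow an exact draw from $\pi$.

The law of $\theta$ can be computed within the same bound. First list the $2^{O(s)}$ values $f(w)$. For each value $y$, find $\mathbf P(\theta\leqslant y)$ by dynamic programming along the walk. The state is the current vertex and the number of visits so far to $\{w:f(w)\leqslant y\}$.

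The walk length enters only through the polynomial factor. So all the tables take time $2^{\kappa's}\operatorname{poly}(n)$, for a positive integer constant $\kappa'$ independent of $t$. The values of $\theta$ and their probabilities are dyadic rationals of polynomial length, and hence so is $\mathbf E\theta$.

Set $\delta=2^{-\kappa's}$, and let $t$ be the least odd integer with
$$(n^2+1)2^{B-t}\leqslant\delta/10.\tag{10}$$
Then $t=O(B+s)$. For $\sigma\in\Omega$, define the deficit
$$\Delta(\sigma)=\mathbf E\bigl[(\theta-q_z(\sigma))_+\bigr].$$

**Rejection with a rare correction**

> **Repeat**, with fresh bits in each round
> &emsp;**Choose** $c\in\{0,1\}$ with $\mathbf P(c=1)=\delta$
> &emsp;**If** $c=0$
> &emsp;&emsp;**Choose** $\theta$ and $z$, then $\sigma\sim q_z$
> &emsp;&emsp;With probability $\min\{1,\theta/q_z(\sigma)\}$, **output** $\sigma$ and exit
> &emsp;**Else**
> &emsp;&emsp;**Compute** the tables and **choose** $\sigma\sim\pi$
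> &emsp;&emsp;With probability $(1-\delta)N\Delta(\sigma)/\delta$, **output** $\sigma$ and exit

**Theorem 14.** *For every partial order on $n$ elements with $2^H$ linear extensions, this algorithm can be implemented in expected polynomial time. Its output is exactly uniform, and the expected number of fair bits it reads is*
$$H+O\!\left(\frac{H+n}{\sqrt{\lg\lg n}}\right).$$

**Proof.** *The last coin.* The difference $\theta-q_z(\sigma)$ can be positive only if the event in (8) occurs or the event in (9) fails. Since $N\theta\leqslant2^B$ always, (10) gives
$$N\Delta(\sigma)\leqslant2^B(n^2+1)2^{-t}\leqslant\delta/10.\tag{11}$$
Also, by (9) and (10),
$$(1-2^{-t})(1-3n^{-2})\leqslant N\,\mathbf E\theta\leqslant1+2^{B-t}\leqslant2.\tag{12}$$

Given the tables and $\sigma$, perform the following trial. Draw $y$ with probability $y\,\mathbf P(\theta=y)/\mathbf E\theta$. Draw a fresh seed $z$, and return heads with probability $(1-q_z(\sigma)/y)_+$. This trial is a coin of bias
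$$p=\Delta(\sigma)/\mathbf E\theta .$$
There are $2^{O(s)}$ possible values of $y$, so by Lemma 2 the trial uses $O(s+t)$ bits on average. With binary search in a table of partial sums, it takes expected polynomial time.

The rational $C=(1-\delta)N\,\mathbf E\theta/\delta$ is known from the tables and has polynomial length. By (11) and (12), $1\leqslant C\leqslant2/\delta$ and $Cp\leqslant1/10$. Lemma 13 therefore produces a coin of the required bias $Cp=(1-\delta)N\Delta(\sigma)/\delta$, using $O(1/\delta)$ trials on average.

*Exactness.* We have $\min\{q_z(\sigma),\theta\}=\theta-(\theta-q_z(\sigma))_+$. So one round outputs a given $\sigma$ with probability
$$(1-\delta)\bigl(\mathbf E\theta-\Delta(\sigma)\bigr)+\delta\cdot\frac1N\cdot\frac{(1-\delta)N\Delta(\sigma)}{\delta}=(1-\delta)\,\mathbf E\theta .$$
This does not depend on $\sigma$. By (12), a round succeeds with probability $(1-\delta)N\,\mathbf E\theta\geqslant1-4n^{-2}$. Hence the algorithm terminates almost surely, and its output has law $\pi$.

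*Cost.* The first branch takes expected polynomial time and reads $H+O(s+t)$ bits on average. The second takes expected time $\operatorname{poly}(n)/\delta$ and reads $H+O((s+t)/\delta)$ bits on average, but it is entered only with probability $\delta$. So a round takes expected polynomial time and reads $H+O(s+t)$ bits on average.

By Wald's identity, the expected totals are larger by a factor of at most $(1-4n^{-2})^{-1}$. Since $H\leqslant n\lg n$, the expected number of bits is $H+O(s+t)=H+O(s+B)$. Lemmas 9 and 11 and inequality (2) give the stated bound. □

**Remark 15.** Theorem 14 does not use Theorem 4. The only mixing result it needs is an inverse polynomial spectral gap for the Karzanov/Khachiyan chain.

## 7. Conclusions

Although counting linear extensions is $\sharp P$ complete, one can sample them perfectly in expected polynomial time with $H+o(H+n)$ bits on average. In the worst case over orders on $n$ elements this is $(1+o(1))\,n\lg n$, and the antichain shows that the leading constant cannot be reduced. Within the $O(n^3\ln n)$ expected time of the bounding chain algorithm, $O(n\ln n)$ bits suffice.

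We leave two questions open. The first is whether the coefficient 1 in front of $H$ can be reached within $O(n^3\ln n)$ time. The second concerns orders with $H=o(n)$, which consist almost entirely of one chain. For these the error term in (1) may exceed $H$, and it would be desirable to replace it by $o(H)$ plus a power of $\ln n$.

## References

[1] M. Ajtai, J. Komlós, E. Szemerédi, Deterministic simulation in LOGSPACE, in: Proc. 19th STOC, 1987, pp. 132–140.

[2] O. Bodini, F. Durand, First-order entropic sampling of words with prescribed letter counts in linear time, arXiv:2611.30332, 2026.

[3] G. Brightwell, P. Winkler, Counting linear extensions, Order 8 (1991) 225–242.

[4] R. Bubley, M. Dyer, Faster random generation of linear extensions, Discrete Math. 201 (1999) 81–88.

[5] J. Cardinal, S. Fiorini, G. Joret, R.M. Jungers, J.I. Munro, Sorting under partial information (without the ellipsoid algorithm), Combinatorica 33 (2013) 655–697.

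[6] A. Göbel, J. Liu, P. Manurangsi, M. Pappik, Perfect sampling from rapidly mixing Markov chains, arXiv:2410.00882, 2024.

[7] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[8] T.S. Han, M. Hoshi, Interval algorithm for random number generation, IEEE Trans. Inform. Theory 43 (1997) 599–611.

[9] P. Hatami, W.M. Hoza, Theory of unconditional pseudorandom generators, ECCC Report TR23-019, 2023.

[10] S. Hoory, N. Linial, A. Wigderson, Expander graphs and their applications, Bull. Amer. Math. Soc. 43 (2006) 439–561.

[11] M. Huber, Fast perfect sampling from linear extensions, Discrete Math. 306 (2006) 420–428.

[12] M. Huber, Nearly optimal Bernoulli factories for linear functions, Combin. Probab. Comput. 25 (2016) 577–591.

[13] M. Huber, Optimal linear Bernoulli factories for small mean problems, Methodol. Comput. Appl. Probab. 19 (2017) 631–645.

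[14] M. Huber, Generating uniform linear extensions using few random bits, arXiv:2506.14725, 2025.

[15] R. Impagliazzo, D. Zuckerman, How to recycle random bits, in: Proc. 30th FOCS, 1989, pp. 248–253.

[16] M. Jerrum, L. Valiant, V. Vazirani, Random generation of combinatorial structures from a uniform distribution, Theoret. Comput. Sci. 43 (1986) 169–188.

[17] J. Kahn, J.H. Kim, Entropy and sorting, J. Comput. System Sci. 51 (1995) 390–399.

[18] A. Karzanov, L. Khachiyan, On the conductance of order Markov chains, Order 8 (1991) 7–15.

[19] D.E. Knuth, A.C. Yao, The complexity of nonuniform random number generation, in: Algorithms and Complexity, Academic Press, 1976, pp. 357–428.

[20] N. Nisan, D. Zuckerman, Randomness is linear in space, J. Comput. System Sci. 52 (1996) 43–52.

[21] O. Reingold, S. Vadhan, A. Wigderson, Entropy waves, the zig-zag graph product, and new constant-degree expanders, Ann. of Math. 155 (2002) 157–187.

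[22] E. Rozenman, S. Vadhan, Derandomized squaring of graphs, in: Proc. RANDOM, 2005, pp. 436–447.

[23] M. Saks, S. Zhou, $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$, J. Comput. System Sci. 58 (1999) 376–403.

[24] R.P. Stanley, Two poset polytopes, Discrete Comput. Geom. 1 (1986) 9–23.

[25] H. Wang, Optimal mixing of random-to-random shuffling on linear extensions, arXiv:2611.19829, 2026.

[26] D.B. Wilson, Mixing times of lozenge tiling and card shuffling Markov chains, Ann. Appl. Probab. 14 (2004) 274–325.
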